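# Robust Policy Iteration for Bisimulation Metrics Takes $k^{\Theta(n^2)}$ Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bisimulation metric of a Markov decision process (MDP) measures how differently two states behave. Suilen and Pérez expressed it as the optimal value of a robust MDP on pairs of states and proposed to compute it by robust policy iteration. We determine the worst-case number of iterations of this method, in exact arithmetic, on MDPs with $n$ states and $k\ge2$ actions. (1) When the discount factor is part of the input, the number is $k^{\Theta(n^2)}$. Up to the constant in the exponent, this is the number of all policies. (2) For each fixed rational discount factor, it is $\Theta(n^2k)$. The upper bounds were known, and we prove the lower bounds. They are unconditional and use instances of polynomial encoding size. They hold for every tie-breaking rule, with or without the optimality test, and for all but a $k^{-\Omega(n^2)}$ fraction of the initial policies.

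## 1 Introduction

Bisimulation metrics assign to two states of a Markov decision process (MDP) a distance that reflects both their rewards and their future behavior [7]. The usual way to compute them is a fixed-point iteration that solves one transport problem for each pair of states and each action.

Suilen and Pérez [14] showed that this fixed point is the optimal value of a *robust MDP* (RMDP). Its states are pairs of MDP states. The agent picks an action, and nature picks a coupling of the two successor distributions. The metric can therefore be computed by *robust policy iteration* (RPI). Started from random policies, RPI needed at most eight iterations on the benchmarks it solved.

The known guarantees are much weaker. An MDP with $n$ states and $k$ actions gives an RMDP with $n^2$ states, so RPI stops within $k^{n^2}$ iterations. For a fixed discount factor, the bound of [14] becomes $O(n^4k\log n)$, and the analysis of Zhong and Ye [19] gives $O(n^2k)$.

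These bounds ignore the structure of the instance. All $n^2k$ uncertainty sets are built from only $nk$ distributions, so the pairs cannot be programmed independently. Encoding a hard MDP with a separate pair of states for each of its states can only give bounds with $n$ in place of $n^2$. One might thus hope that the square is an artifact of the analysis. We show that it is not.

**Contributions.**

1. We show that RPI on an MDP with $O(w)$ states can simulate policy iteration on $w^2$ interacting decisions, provided the interactions are weak and have bounded rank in a sense defined below (Theorem 3.3).
2. For every rational discount factor and every $k\ge2$, we construct $n$-state MDPs on which RPI takes $\Omega(n^2k)$ iterations (Theorem 5.1).
3. For every $k\ge2$, we construct $n$-state MDPs, with discount factor exponentially close to one, on which RPI takes $k^{\Omega(n^2)}$ iterations. It needs that many even to reach a certain inverse-polynomial relative error (Theorem 5.2).

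Both lower bounds hold with probability $1-k^{-\Omega(n^2)}$ for a uniformly random initial policy, and both survive the optimality test of [14].

### Related Work

Exponential lower bounds for greedy policy iteration go back to Friedmann [8] for games, and to Fearnley [5] and Hollanders et al. [10] for MDPs. Zhong and Ye [18] obtain $2^{\Omega(N)}$ iterations on deterministic MDPs with $N$ states and two actions. Ashutosh et al. [2] obtain $\Omega(k^{N/2})$ for a specially designed, non-greedy switching rule. For bisimulation distances, Tang and van Breugel [16] prove an exponential lower bound for a different algorithm, which improves one coupling at a time in a labeled Markov chain. We know of no earlier lower bound for computing these metrics whose exponent is quadratic in the number of states.

The upper bound for a fixed discount factor descends from work of Ye [17], Hansen et al. [9], Akian and Gaubert [1], and Scherrer [13]. Suilen and Pérez have since shown that the metric is computable in polynomial time by another method, even for a binary-encoded discount factor [15]. Our bounds concern RPI, and not the problem it solves.

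Several ingredients are borrowed. Ferns and Precup [6] observed that fixing the couplings leaves an ordinary MDP on pairs. Postponing a large improvement by offering a stream of small ones is the idea behind the deceleration lanes of [5, 8], and our two-action gadget is modeled on their cycles. Writing a small perturbation of the uniform matrix as a mixture of products parallels an argument for noisy quantum states [4]. The new parts are the simulation and a counter with $w^2$ digits whose rank does not grow with $w$ or $k$.

## 2 Background

We write $\|\cdot\|$ for the maximum norm and $\otimes$ for the Kronecker product. The bracket $[E]$ is $1$ if $E$ holds and $0$ otherwise.

An MDP has a finite state set $S$, actions $A=\{0,\dots,k-1\}$, successor distributions $P(s,a)$, rewards $R(s,a)$, and a discount factor $\gamma\in(0,1)$. A *coupling* of two distributions on $S$ is a distribution on $S\times S$ that has them as marginals.

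**Definition 2.1 (Bisimulation metric RMDP [14]).** The states are the pairs in $S\times S$. At the pair $(s,t)$, action $a$ earns $(1-\gamma)|R(s,a)-R(t,a)|$. Its uncertainty set is the set $\Lambda_{s,t,a}$ of couplings of $P(s,a)$ and $P(t,a)$.

A policy is a map $\pi\colon S\times S\to A$. Its value $V^\pi$ is the least expected discounted reward over all choices of couplings. Put

$$Q^\pi((s,t),a)=(1-\gamma)|R(s,a)-R(t,a)|+\gamma\min_{\lambda\in\Lambda_{s,t,a}}\sum_{z\in S\times S}\lambda(z)V^\pi(z).$$

Then $V^\pi(z)=Q^\pi(z,\pi(z))$ for every pair $z$ [11]. The optimal value $\max_\pi V^\pi$ is the bisimulation metric $d^*$ [14, Section 5.2].

**Definition 2.2 (Robust policy iteration).** Each iteration computes $V^\pi$ and $Q^\pi$ exactly. If $Q^\pi(z,a)\le V^\pi(z)$ for all $z$ and $a$, the algorithm stops. Otherwise, it replaces every $\pi(z)$ by an action that maximizes $Q^\pi(z,\cdot)$.

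No update decreases any value, and each update increases some value. Hence no policy repeats, which gives the first bound below. The second is the bound of [19, Section 3.1], applied to $n^2$ states.

**Proposition 2.3.** *For an MDP with $n$ states and $k$ actions, RPI stops within $k^{n^2}$ iterations. It also stops within $1+n^2(k-1)T_\gamma$ iterations, where $T_\gamma$ is the least integer $T\ge1$ with $\gamma^T<(1-\gamma)/2$.*

The version of RPI in [14] also discards actions by an optimality test. The following lemma, proved in Appendix A, allows us to ignore it.

**Lemma 2.4.** *The optimality test never discards an action that maximizes $Q^\pi(z,\cdot)$ in a later iteration. RPI therefore has the same possible sequences of policies with and without the test.*

## 3 From Choice Systems to Bisimulation Metrics

We first introduce an intermediate model in which slow runs are easier to design, because its coefficients may have either sign. Its decisions are made at *cells*, which form a finite product $Z=X\times Y$.

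**Definition 3.1 (Score family).** A *score family* consists of rational affine maps $F_a(h)=W_ah+u_a$ on $\mathbb R^Z$, one for each $a\in A$. Its *weight* is

$$\omega=\max_{a,z}\Big(|u_a(z)|+\sum_{z'}|W_a(z,z')|\Big).$$

Fixing $a$ and $x,x'\in X$ leaves a $Y\times Y$ submatrix of $W_a$, called a *block*. Fixing $a$ and $x$ leaves a subvector of $u_a$, called a *slice*. The *rank* of the family is the dimension of the span of all blocks plus the dimension of the span of all slices.

**Definition 3.2 (Choice system).** A *choice system* consists of a score family of weight at most $1/2$, rational *speeds* $p_a\in(0,1]$, and a map $\varphi\colon Y\to Y$. Write $\varphi(x,y)=(x,\varphi(y))$ and

$$U_a(h)(z)=(1-p_a)\,h(\varphi(z))+p_a\,F_a(h)(z).$$

The value $h^\sigma$ of a policy $\sigma\colon Z\to A$ is the solution of $h(z)=U_{\sigma(z)}(h)(z)$ for all $z$. We write $\sigma\to\sigma'$ if, at every cell $z$, the action $\sigma'(z)$ is the unique maximizer of $U_a(h^\sigma)(z)$. A *run of length $T$* is a sequence $\sigma_0\to\dots\to\sigma_T$ in which consecutive policies differ.

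Each $U_a$ is a contraction that maps the unit ball into itself. Thus $h^\sigma$ exists and is unique, with $\|h^\sigma\|\le1$ and $\|F_a(h^\sigma)\|\le\omega$.

**Theorem 3.3 (Simulation).** *Consider a choice system of weight $\omega$ and rank at most $r$, where $r\ge1$. Let $\nu\ge\max(|X|,|Y|)+2$ be an integer, and let $\gamma\in(0,1)$ be rational with*

$$\omega\le\frac{\gamma^2}{2r\nu^4}\qquad\text{and}\qquad\frac{1-p_a}{\gamma^2}+\frac{p_a}2\le1\quad\text{for all }a. \tag{1}$$

*There is an MDP with actions $A$, discount factor $\gamma$, and at most $4(r+1)\nu+1$ states, among them disjoint copies of $X$ and $Y$, with the following property. For every policy $\pi$ of its bisimulation metric RMDP, with restriction $\sigma$ to $Z$,*

$$Q^\pi(z,a)=(1-\gamma)\big(C^\pi+U_a(h^\sigma)(z)\big)\qquad\text{for all }z\in Z,\ a\in A. \tag{2}$$

*Here $C^\pi\le2$, and $(1-\gamma)C^\pi$ is the value under $\pi$ of one fixed pair. The encoding size of the MDP is polynomial in $r$, $\nu$, and the encoding sizes of the system and of $\gamma$.*

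*Proof.* We write the scores as a mixture of $2r$ products of stochastic matrices. Two halves of the MDP implement the two factors, and the rewards make nature select the same product in both halves.

*Factoring the scores.* Add a new element $\star$ to each of $X$ and $Y$. Extend $W_a$ by putting $u_a$ in column $(\star,\star)$ and zeros in all other new entries. The blocks of the extended matrices span a space of dimension at most $r$.

Among these blocks, choose a basis of maximal volume (a barycentric spanner [3]). By Cramer's rule, every block has coordinates in $[-1,1]$ in this basis, and these coordinates have polynomial encoding size. Adding zero terms if needed, the extended matrix equals

$$\sum_{i=1}^rG_{a,i}\otimes H_i.$$

The entries of $G_{a,i}$ are bounded by $1$ in absolute value, and those of $H_i$ by $\omega$.

Next add an element $\circ$ to each side, and call the resulting sets $X^+$ and $Y^+$. Let $\varphi$ fix $\star$ and $\circ$. Give every $G_{a,i}$ and $H_i$ a zero row $\circ$, and a column $\circ$ that makes all row sums zero. Their entries are now bounded by $\nu$ and $\nu\omega$, respectively. Let $W_a^+=\sum_iG_{a,i}\otimes H_i$ for these enlarged factors.

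For $h\in\mathbb R^Z$, let $h^+$ extend $h$ by $1$ at $(\star,\star)$ and by $0$ elsewhere. Then

$$W_a^+\mathbf 1=0,\qquad (W_a^+h^+)(z)=\begin{cases}F_a(h)(z)&z\in Z,\\0&z\notin Z.\end{cases} \tag{3}$$

Let $J$ denote the uniform stochastic matrix on $X^+$ or on $Y^+$, as appropriate. Its entries are at least $1/\nu$. By (1), the matrices

$$G^\pm_{a,i}=J\pm\frac1{\nu^2}G_{a,i},\qquad H_i^\pm=J\pm\frac{2r\nu^2}{\gamma^2}H_i$$

are stochastic. The mixed terms cancel when the two signs are added, so

$$\frac{\gamma^2}{4r}\sum_{i=1}^r\big(G^+_{a,i}\otimes H_i^++G^-_{a,i}\otimes H_i^-\big)=\frac{\gamma^2}2\,J\otimes J+W_a^+. \tag{4}$$

*The MDP.* There are $2r+1$ *types*: the type $\mathsf{idle}$ and the types $(i,\pm)$. Number them $1,\dots,2r+1$. The states are disjoint copies of $X^+$ and $Y^+$, a state $\langle\theta,s\rangle$ for each type $\theta$ and each $s\in X^+\sqcup Y^+$, and an absorbing state $\bot$. We give $\bot$ the type number $0$. The transitions under action $a$ are as follows.

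| From | To | Probability |
|---|---|---|
| $s\in X^+\sqcup Y^+$ | $\langle\mathsf{idle},s\rangle$ | $(1-p_a)/\gamma^2$ |
| $x\in X^+$ | $\langle(i,\pm),x'\rangle$ | $p_aG^\pm_{a,i}(x,x')/(4r)$ |
| $y\in Y^+$ | $\langle(i,\pm),y\rangle$ | $p_a/(4r)$ |
| $s\in X^+\sqcup Y^+$ | $\bot$ | $1-(1-p_a)/\gamma^2-p_a/2$ |
| $\langle\theta,x\rangle$ | $x$ | $1$ |
| $\langle\mathsf{idle},y\rangle$ | $\varphi(y)$ | $1$ |
| $\langle(i,\pm),y\rangle$ | $y'$ | $H_i^\pm(y,y')$ |

A state with type number $\theta$ has reward $2\theta/(1-\gamma)$ under every action. The other rewards are $R(x,a)=p_a[x=\star]$ and $R(y,a)=p_a(\frac12-[y=\star])$. Checking the four cases gives

$$|R(x,a)-R(y,a)|=p_a\big(\tfrac12+[(x,y)=(\star,\star)]\big).$$

*Nature's choice.* Fix $\pi$. Under any action, $x$ and $y$ give each type the same probability, and $y$ has at most one successor of each type. Hence exactly one coupling pairs only states of equal type. Call it the *aligned* coupling. At a pair $(\langle\theta,x\rangle,\langle\theta,y\rangle)$ the coupling is unique, because the first state moves deterministically.

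Aligned couplings keep the process within $X^+\times Y^+$, the pairs $(\langle\theta,x\rangle,\langle\theta,y\rangle)$, and $(\bot,\bot)$. The RMDP rewards there are at most $\frac32(1-\gamma)$, so these pairs have value at most $\frac32$. A pair of states of different types earns at least $2$ at once, so its value is at least $2$.

Take any coupling at $(x,y)$. Wherever it pairs different types, replace the second state by the successor of $y$ with the type of the first. This does not increase the expected value, and the result is the aligned coupling. The aligned coupling is therefore optimal for every action.

*The values.* Let $V$ be the restriction of $V^\pi$ to $X^+\times Y^+$, and let a bar denote the mean of a vector. Pairs of equal type earn nothing, and $V^\pi(\bot,\bot)=0$. By (4), for $z\in X^+\times Y^+$,

$$Q^\pi(z,a)=(1-\gamma)p_a\big(\tfrac12+[z=(\star,\star)]\big)+(1-p_a)V(\varphi(z))+p_a\Big(\frac{\gamma^2}2\overline V+(W_a^+V)(z)\Big). \tag{5}$$

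Setting $a=\pi(z)$ gives a linear fixed-point equation for $V$. Its matrix is nonnegative with row sums at most $\gamma^2$, so its solution is unique.

Let $h=h^\sigma$, and define $C$ by $C=\frac12+\frac{\gamma^2}2(C+\overline{h^+})$. Since $\|h^+\|\le1$, we have $C\le2$. Substitute $(1-\gamma)(C\mathbf 1+h^+)$ for $V$ on the right of (5). By (3), the result is $(1-\gamma)(C+U_a(h)(z))$ for $z\in Z$. For $z\notin Z$ it is $(1-\gamma)(C+h^+(z))$, whatever the action. The substituted vector thus solves the equation and equals $V$. This proves (2) with $C^\pi=C$, and $V^\pi(\circ,\circ)=(1-\gamma)C$. ∎

Consequently, if $\sigma_0\to\dots\to\sigma_T$ is a run, then RPI started from any extension of $\sigma_0$ passes through extensions of $\sigma_1,\dots,\sigma_T$. Ties outside $Z$ have no effect on this. Neither does padding the MDP with isolated absorbing states.

## 4 Long Runs of Bounded Rank

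Throughout this section, $w\ge2$ and $N=w^2$, and all parameters are rational.

The *plain system with ratio* $\rho\in(0,1]$ of a score family has $\varphi=\mathrm{id}$ and $p_a=\rho^a$. Writing $f_a=F_a(h^\sigma)(z)$, it satisfies $h^\sigma(z)=f_{\sigma(z)}$ and

$$U_a(h^\sigma)(z)-h^\sigma(z)=\rho^a\,(f_a-f_{\sigma(z)}). \tag{6}$$

With $\rho=1$, each cell takes its best score. With a very small $\rho$, it takes the least-numbered action that beats its current score.

### 4.1 A Run Through All Actions

**Lemma 4.1.** *Let $k\ge2$ and $0<\delta\le1/(8kN)$. There is a score family with $|X|=|Y|=w$, rank at most $2$, and weight at most $kN\delta$ whose plain system with ratio $1$ has a run of length $N(k-1)$ from the all-zero policy.*

*Proof.* Number the cells $i=xw+y$ with $0\le x,y<w$, and let $\varepsilon=\delta/2$. Define $c_{i,a}=\varepsilon^{1+i(k-1)+a}$ for $a<k-1$, and $c_{i,k-1}=0$. The scores are

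$$F_a(h)(i)=-c_{i,a}+a\delta\sum_jh(j).$$

The weight is at most $\varepsilon+(k-1)N\delta\le kN\delta$. Every block is a multiple of the all-ones matrix, and every slice is a multiple of $(\varepsilon^{y(k-1)})_y$.

For $t=i(k-1)+a$ with $0\le a<k-1$, let $\sigma_t$ play $k-1$ at cells before $i$, play $a$ at cell $i$, and play $0$ at cells after $i$. We show $\sigma_t\to\sigma_{t+1}$ for $t<N(k-1)$.

Put $\mu=\varepsilon^{t+1}$ and $\tau=-\sum_jh^{\sigma_t}(j)$. Then

$$\tau=\sum_jc_{j,\sigma_t(j)}+\delta\tau\sum_j\sigma_t(j).$$

The first sum lies in $[\mu,2\mu]$, and $\delta\sum_j\sigma_t(j)\le\frac12$. Hence $\mu\le\tau\le4\mu$.

Cell $j$ picks the action $b$ that minimizes the cost $c_{j,b}+b\delta\tau$. Each $c_{j,b}$ is either at least $\mu$ or at most $\varepsilon\mu$, and in the latter case we call $b$ *cheap*. A cheap action costs at most $\varepsilon\mu+4k\delta\mu<\mu$, so it beats every action that is not cheap. Among cheap actions the least one wins strictly, because $\delta\tau>\varepsilon\mu$. The least cheap action is $k-1$ for $j<i$, is $a+1$ for $j=i$, and is $0$ for $j>i$. This is $\sigma_{t+1}$. ∎

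### 4.2 A Counter with $w^2$ Digits

Let there be $K\ge3$ actions, and put

$$m=\lfloor(K-1)/2\rfloor,\qquad\Gamma=61K^2N,\qquad0<\delta\le\frac1{16\Gamma^2},\qquad\eta=\delta^{N+1}.$$

The counter performs a depth-first traversal of the complete $2m$-ary tree of depth $N$.

**Configurations.** A *configuration* of *depth* $D\in\{0,\dots,N\}$ is a vector $c\in\{0,\dots,4m\}^N$ in which $c_1,\dots,c_D$ are odd, $c_{D+1}$ is even if $D<N$, and all later digits are zero. Digit $i$ is *active* if $i\le D+1$. The successor of $c$ is defined as follows.

- *Descent.* If $D<N$ and $c_{D+1}<4m$, increment $c_{D+1}$.
- *Return.* Otherwise, if $D\ge1$, increment $c_D$, and reset $c_{D+1}$ to zero if $D<N$.

Each step changes the depth by one. Starting from $c=0$, the process ends when $c_1=4m$. Let $T_i$ be the number of steps in which digit $i$, once active, goes from $0$ to $4m$. Then $T_N=4m$ and $T_i=2m(2+T_{i+1})$, so

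$$T_i\ge(2m)^{N-i+1}. \tag{7}$$

**Cells.** Digit $i$ is stored in four cells $(i,1),\dots,(i,4)$, which take turns absorbing its increments. For $h\in\mathbb R^Z$ write $\ell_{i,j}=\delta^{-i}h(i,j)$. The *ideal vector* $h_c$ of a configuration $c$ is given by

$$\ell_{i,j}=\lfloor(c_i+4-j)/4\rfloor\in\{0,\dots,m\}.$$

We use the following affine functions of $h$, with the conventions $q_0=1$ and $v_{N+1}=4m$:

$$v_i=\sum_{j=1}^4\ell_{i,j},\qquad q_i=\ell_{i,1}-\ell_{i,2}+\ell_{i,3}-\ell_{i,4},\qquad e_i=\sum_{i'=i-1}^N(-1)^{i'-i+1}q_{i'},$$

$$t_{i,1}=q_{i-1}+\ell_{i,4}-\ell_{i,1},\qquad t_{i,j}=\ell_{i,j-1}-\ell_{i,j}\quad(j=2,3,4).$$

At $h_c$ they take the values

$$v_i=c_i,\qquad q_{i-1}=[i\text{ is active}],\qquad e_i=[i\text{ is active and }D-i+1\text{ is even}],$$

$$t_{i,j}=[i\text{ is active and }j\equiv c_i+1\ (\mathrm{mod}\ 4)].$$

Thus $e_i$ is a clock that flips in every step during which digit $i$ stays active, and $t_{i,j}$ marks the cell whose turn is next. The *mover* is the cell with $t_{i,j}=1$ in the digit about to be incremented. In a descent it has odd $j$ and $e_i=1$. In a return it has even $j$ and $e_i=0$.

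**Scores.** The *level* of action $a$ is $\lfloor a/2\rfloor\in\{0,\dots,m\}$. Its *color* at a cell $(i,j)$ is

$$\chi_j(a)=\begin{cases}a&a\in\{0,1\},\\(a+j)\bmod2&2\le a<2m,\\0&a\ge2m.\end{cases}$$

Every level below $m$ has one action of each color. Define

$$\beta_{i,j}=\begin{cases}e_i-t_{i,j}-\frac12&j\text{ odd},\\2Ke_i+t_{i,j}+v_{i+1}-4m-\frac12&j\text{ even},\end{cases}$$

$$F_a(h)(i,j)=\delta^i\lfloor a/2\rfloor\,q_{i-1}+\eta\,\big(4K\chi_j(a)\,\beta_{i,j}-a\big). \tag{8}$$

The first term draws the cells of active digits toward higher levels. The second term keeps all of them except the mover busy changing color.

**Lemma 4.2.** *The family (8) has weight at most $\Gamma\delta$. Its cells can be arranged as $X\times Y$, with $|X|=w$ and $|Y|=4w$, so that its rank is at most $60$.*

*Proof.* The first term of (8) contributes at most $4m\delta\le2K\delta$ to the weight. As a function of $\ell$, the absolute coefficients of $\beta_{i,j}$, constant included, sum to at most

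$$2K(4N+1)+6+4+4m+\tfrac12\le15KN.$$

Passing from $\ell$ to $h$ costs a factor of at most $\delta^{-N}$. The second term thus contributes at most $(60K^2N+K)\delta$, and the total is at most $\Gamma\delta$.

Write $i=xw+y$ with $0\le x<w$ and $1\le y\le w$, and identify the cell $(i,j)$ with $(x,(y,j))$. The color depends on $j$ only through its parity. Every $F_a$ is therefore a linear combination of the four affine maps

$$\delta^iq_{i-1},\qquad[j\text{ odd}]\,\beta_{i,j},\qquad[j\text{ even}]\,\beta_{i,j},\qquad1.$$

Fix one of these maps, and fix one of the three cases $x=0$, $0<x<w-1$, and $x=w-1$. The slice is then determined.

Now consider the block at $(x,x')$. Since $\delta^i=\delta^{xw}\delta^y$, the powers of $\delta$ depend on $x$ and $x'$ only through a scalar factor. The block is zero if $x'\le x-2$. It is determined up to a scalar in each of the cases $x'=x-1$, $x'=x$, and $x'=x+1$. The same holds for $x'\ge x+2$, where only the alternating sum $e_i$ contributes. The rank is therefore at most $4\cdot3\cdot(4+1)=60$. ∎

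A policy $\sigma$ *represents* $c$ if the following conditions hold, with all functions evaluated at $h_c$.

- A cell of an active digit with $\ell_{i,j}<m$ plays the action of level $\ell_{i,j}$ and color $1-e_i$.
- A cell of an active digit with $\ell_{i,j}=m$ plays $2m$.
- A cell of an inactive digit plays $0$ or $2m$.

The all-zero policy represents $c=0$. We write $F_\sigma(h)(z)=F_{\sigma(z)}(h)(z)$.

**Lemma 4.3.** *Let $\sigma$ represent $c$, and let $g\in\mathbb R^Z$ satisfy $\|g-F_\sigma(g)\|\le\eta$. At a cell $z$, write $f_a=F_a(g)(z)$.*

1. *We have $\|g-h_c\|\le\delta/4$, and the scores $f_a$ at each cell are pairwise at least $\eta/2$ apart.*
2. *In an active digit, $f_{2m}$ is the largest score. In an inactive digit, $f_0$ is the largest score and $f_{2m}>f_1$.*
3. *Let $\sigma'(z)$ be the least $a$ with $f_a>f_{\sigma(z)}$, or $\sigma(z)$ if there is none. If $c$ has a successor, then $\sigma'$ represents it.*

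*Proof.* *Part 1.* At $h_c$, each $\beta_{i,j}$ is half an odd integer, and $|\beta_{i,j}|\le2K+1$. The second term of (8) is thus at most $\Gamma\eta$ in absolute value. For $a=\sigma(i,j)$, the first term equals $h_c(i,j)$. Hence $\|h_c-F_\sigma(h_c)\|\le\Gamma\eta$. As $F_\sigma$ contracts by a factor of at most $\frac12$,

$$\|g-h_c\|\le2(\Gamma+1)\eta\le4\Gamma\eta\le\delta/4.$$

By Lemma 4.2, each score at $g$ is within $4\Gamma^2\delta\eta\le\eta/4$ of the same score at $h_c$.

Now compare two actions at $h_c$. If their first terms differ, the action of higher level wins by at least $\delta^N-2\Gamma\eta\ge\eta$. Suppose the first terms agree. If the colors differ, then $|4K\beta_{i,j}|\ge2K$ outweighs the difference of the action numbers, so color $1$ wins exactly when $\beta_{i,j}>0$. If the colors agree, the smaller action wins. Every margin is at least $\eta$. This proves Part 1 and shows that the scores have the same order at $g$ as at $h_c$. From now on we work at $h_c$.

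*Part 2.* In an active digit, level $m$ beats all lower levels, and $2m$ is its smallest action. In an inactive digit, all first terms vanish and $e_i=t_{i,j}=0$, so $\beta_{i,j}<0$. Actions $0$ and $2m$ have color $0$, whereas action $1$ has color $1$. The claim follows.

*Part 3.* Consider a cell of an active digit with $\ell_{i,j}<m$. We claim that the winning color within its level is $1-e_i$ if it is the mover, and $e_i$ otherwise.

- If $j$ is odd and $t_{i,j}=0$, the cell is not the mover, and $\beta_{i,j}=e_i-\frac12$.
- If $j$ is odd and $t_{i,j}=1$, then $c_i$ is even and less than $4m$. So $i=D+1$, the cell is the mover, $e_i=1$, and $\beta_{i,j}=-\frac12$.
- If $j$ is even and $e_i=1$, the cell is not the mover, and $\beta_{i,j}\ge2K-4m-\frac12>0$.
- If $j$ is even and $e_i=0$, then $\beta_{i,j}>0$ exactly when $t_{i,j}=1$ and $v_{i+1}=4m$. These conditions say that the cell is the mover of a return.

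This proves the claim. Such a cell currently plays color $1-e_i$, and all lower levels are worse. If it is not the mover, it therefore takes the action of color $e_i$ at its own level. The mover has no improvement at its own level and takes action $2(\ell_{i,j}+1)$. This action is either $2m$ or has color $j\bmod2=e_i$. By Part 2, active cells at level $m$ keep playing $2m$, and all inactive cells take action $0$.

In a digit that stays active, $e_i$ flips, so the new levels and colors are the required ones. A digit that becomes inactive had value $4m$, and all its cells play $2m$. A digit that becomes active has value $0$ and new clock value $1$, and all its cells play action $0$, of color $0$. A digit that stays inactive also plays $0$. Hence $\sigma'$ represents the successor of $c$. ∎

**Corollary 4.4.** *The plain system of (8) with ratio $\rho=\eta/4$ has a run from the all-zero policy that represents the whole traversal.*

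*Proof.* Apply Lemma 4.3 with $g=h^\sigma$. Differences between scores have absolute value in $[\eta/2,1]$. By (6), the least improving action $a$ gains at least $\rho^a\eta/2$, and every later action gains at most $\rho^{a+1}$, which is smaller. If no action improves, the current action is the unique maximizer. Thus $\sigma\to\sigma'$. ∎

### 4.3 The Case of Two Actions

A score family with three actions also defines a *paired system* with two actions. Its cells are $(z,b)$ with $b\in\{0,1\}$, where $b$ is part of the $Y$-coordinate. The map $\varphi$ exchanges $(z,0)$ and $(z,1)$, and the speeds are $p_0=1$ and $p_1=\rho$.

For a vector $h$ on these cells, put $g=h(\cdot,0)$ and $f_a=F_a(g)(z)$. At the cell $(z,b)$, action $0$ has score $f_b$ and action $1$ has score $f_2$. The weight is unchanged, while the rank and $|Y|$ at most double. The *encoding* of a three-action policy $\sigma$ plays $0$ at $(z,b)$ exactly when $\sigma(z)=b$.

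**Lemma 4.5.** *Suppose that $f_0>f_2>f_1$ at $z$ under some policy of a paired system. Then the unique best actions at $(z,0)$ and $(z,1)$ are $0$ and $1$, respectively. That is, they encode action $0$.*

*Proof.* Whatever the two cells play, their values are convex combinations of $f_0,f_1,f_2$. At either cell, action $1$ is worth $(1-\rho)h(z,1-b)+\rho f_2$, which lies strictly between $f_1$ and $f_0$. ∎

**Lemma 4.6.** *For $K=3$ and $\rho=\eta/4$, the paired system of (8) has a run from the encoded all-zero policy that represents the whole traversal in encoded form.*

*Proof.* Let $\sigma$ represent $c$, and let $h$ be the value of its encoding. If $\sigma(z)=2$, both cells have value $f_2$. If $\sigma(z)=b\in\{0,1\}$, then

$$h(z,b)=f_b,\qquad h(z,1-b)=f_b+\rho(f_2-f_b).$$

Hence $\|g-F_\sigma(g)\|\le\rho\le\eta$, and Lemma 4.3 applies. We show that the next policy encodes $\sigma'$. In inactive digits this is Lemma 4.5.

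In an active digit, $f_2$ is the largest score. If $\sigma(z)=2$, both cells strictly prefer their current action. If $\sigma(z)=b\in\{0,1\}$, then $(z,b)$ gains $\rho(2-\rho)(f_2-f_b)>0$ by switching to action $1$. The cell $(z,1-b)$ gains

$$f_{1-b}-f_b-\rho(f_2-f_b)$$

by switching to action $0$. Since $\rho<\eta/2$, this has the sign of $f_{1-b}-f_b$. The two cells thus come to encode $1-b$ if $f_{1-b}>f_b$, and $2$ otherwise. This is $\sigma'(z)$. ∎

### 4.4 Random Initial Policies

So far, the runs start from one particular policy. We now add cells that steer almost every policy to it.

**Lemma 4.7.** *Let a score family on $Z=X\times Y$ have weight $\omega$ and rank $r$. Let $\kappa>0$ satisfy $\kappa^2>2\omega$ and $\omega+2\kappa|Z|\le\frac12$. The family can be extended, by doubling $X$, to one of weight at most $\omega+2\kappa|Z|$ and rank at most $r+2$ with the following property.*

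*In its plain or paired system, with $k$ actions, all but a fraction $k^{-|Z|}$ of the policies lead in one step to the all-zero policy (encoded, in the paired case). From there, the old cells have the same values and make the same switches as in the original system.*

*Proof.* Add a copy $Z'=X'\times Y$ of $Z$. Let $\xi_0=0$, $\xi_1=2$, and $\xi_a=1$ for $a\ge2$. At a new cell, action $a$ has the constant score $-\kappa\xi_a$. At an old cell, add $\kappa\xi_a\Sigma$ to the score of $a$, where $\Sigma=\sum_{z'\in Z'}h(z')$. The new blocks and slices are multiples of the all-ones matrix and the all-ones vector. This gives the bounds on weight and rank.

All terms of $\Sigma$ are nonpositive. The term of $z'$ is at most $-\kappa$ unless $z'$ plays $0$; in the paired case, read $(z',0)$ for $z'$. So $\Sigma\le-\kappa$ for all but a fraction $k^{-|Z|}$ of the policies.

The original scores have absolute value at most $\omega<\kappa^2/2$. For these policies, therefore, $f_0$ is strictly the largest score at every cell, and $f_2>f_1$ whenever action $2$ exists. By (6) or Lemma 4.5, the next policy is the all-zero policy or its encoding. From then on, the new cells keep their actions and $\Sigma=0$. ∎

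## 5 The Complexity of Robust Policy Iteration

We now combine the runs with the simulation. In both theorems, RPI may break ties arbitrarily and may use the optimality test. The constants in the lower bounds are absolute.

**Theorem 5.1.** *For every rational $\gamma\in(0,1)$, every $k\ge2$, and every sufficiently large $n$, there is an MDP with $n$ states, $k$ actions, and discount factor $\gamma$ on which RPI takes $\Omega(n^2k)$ iterations from all but a $k^{-\Omega(n^2)}$ fraction of the initial policies. Its encoding size is polynomial in $n$, $k$, and the encoding size of $\gamma$. For fixed $\gamma$, the worst case is therefore $\Theta(n^2k)$.*

*Proof.* Put $r=4$ and $\nu=2w+2$, and take the largest $w$ with $4(r+1)\nu+1\le n$. Then $w=\Theta(n)$. Let $\omega_0=\gamma^2/(2r\nu^4)$ and $\kappa=\omega_0/(4N)$.

Take the family of Lemma 4.1 with $\delta=\kappa^2/(8kN)$. Its weight is at most $\kappa^2/8$. Lemma 4.7 extends it to a family of rank at most $4$ and weight at most $\omega_0$. In the plain system with ratio $1$, all speeds equal one, so (1) holds.

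Apply Theorem 3.3 and pad the MDP to $n$ states. From all but a fraction $k^{-N}$ of the initial policies, RPI makes at least $N(k-1)$ updates. The upper bound is Proposition 2.3. ∎

**Theorem 5.2.** *For every $k\ge2$ and every sufficiently large $n$, there is an MDP with $n$ states and $k$ actions on which RPI takes $k^{\Omega(n^2)}$ iterations from all but a $k^{-\Omega(n^2)}$ fraction of the initial policies. Its discount factor depends on $n$ and $k$, and its encoding size is polynomial in $n$ and $k$. When the discount factor is part of the input, the worst case is therefore $k^{\Theta(n^2)}$.*

*Moreover, there is a pair $z$ with $d^*(z)>0$ such that, from the same initial policies,*

$$V^\pi(z)\le\big(1-(nk)^{-O(1)}\big)\,d^*(z)$$

*throughout the first $k^{\Omega(n^2)}$ iterations.*

*Proof.* Put $K=\max(k,3)$, $r=124$, and $\nu=8w+2$, and take the largest $w$ with $4(r+1)\nu+1\le n$. Again $w=\Theta(n)$. Let

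$$\omega_0=\frac1{4r\nu^4},\qquad\kappa=\frac{\omega_0}{16N},\qquad\delta=\frac{\kappa^2}{16\Gamma^2},\qquad\rho=\frac{\delta^{N+1}}4,\qquad\gamma=1-\frac{\rho^{k-1}}4.$$

The number $1/\delta$ is polynomial in $n$ and $k$, and all these numbers have polynomial encoding size.

The counter (8) has $4N$ cells and weight at most $\kappa^2/16$. Lemma 4.7 extends it to a family of rank at most $62$ and weight at most $\omega_0$. Take the plain system of this family if $k\ge3$, and the paired system if $k=2$. In both cases the rank is at most $r$, and $|X|,|Y|\le8w$.

Every speed is at least $\rho^{k-1}$, so $\gamma^2\ge1-p_a/2\ge\frac12$. This gives the first condition in (1). The second follows from $1-p_a\le(1-p_a/2)^2$. Apply Theorem 3.3 and pad the MDP to $n$ states.

By Corollary 4.4 and Lemmas 4.6 and 4.7, RPI performs the whole traversal from all but a fraction $k^{-4N}$ of the initial policies. Since $2m\ge\sqrt k$, inequality (7) gives at least $k^{N/2}$ iterations. The upper bound is Proposition 2.3.

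For the last claim, let $z$ be the cell $(1,4)$, or $((1,4),0)$ in the paired case. By (7), we have $c_1=1$ for at least $k^{(N-1)/2}$ iterations. During these, $h^\sigma(z)\le\delta/4$ by Lemma 4.3. At the end of the traversal, $h^\sigma(z)\ge m\delta-\delta/4\ge3\delta/4$.

Values never decrease along RPI, so neither does $C^\pi$. By (2), every policy up to the last one with $c_1=1$ therefore satisfies

$$d^*(z)-V^\pi(z)\ge(1-\gamma)\delta/2.$$

Applying (2) to an optimal policy gives $d^*(z)\le3(1-\gamma)$. The relative error is thus at least $\delta/6$. ∎

## 6 Conclusion

In the worst case, the product structure of the bisimulation metric RMDP does not help robust policy iteration. The general bounds for RMDPs with $n^2$ states are attained on these instances: up to a constant factor for a fixed discount factor, and up to a constant in the exponent otherwise. Neither a random start nor the optimality test changes this.

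We have not optimized the constants. By Proposition 2.3, a discount factor exponentially close to one is unavoidable in Theorem 5.2. Our MDPs have states with $\Theta(n)$ successors, and we leave open whether the same bounds hold with bounded branching. We also leave open the exact joint dependence on $n$, $k$, and $1/(1-\gamma)$ for bisimulation instances.

## A Proof of Lemma 2.4

Let $\alpha^-$ and $\alpha^+$ be the minimum and maximum over all pairs $z$ of $\max_aQ^\pi(z,a)-V^\pi(z)$. The test of [14] is a robust version of MacQueen's test [12]. It permanently discards action $a$ at $z$ if

$$Q^\pi(z,a)<\max_bQ^\pi(z,b)-\frac\gamma{1-\gamma}(\alpha^+-\alpha^-).$$

We argue by induction on the iterations. Suppose that every update up to the current policy $\pi'$ maximized over all of $A$. Suppose also that $a$ was discarded at $z$ under an earlier policy $\pi$.

The robust Bellman operator and the evaluation operator of each policy are monotone, and adding a constant $c$ to their argument adds $\gamma c$ to their result. Iterating the Bellman operator from $V^\pi$ gives $d^*\le V^\pi+\alpha^+/(1-\gamma)$. The policy that follows $\pi$ is greedy for $V^\pi$. Iterating its evaluation operator from $V^\pi$ shows that its value is at least $V^\pi+\alpha^-/(1-\gamma)$. Later values are no smaller, so

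$$V^\pi+\frac{\alpha^-}{1-\gamma}\le V^{\pi'}\le V^\pi+\frac{\alpha^+}{1-\gamma}.$$

Let $b$ maximize $Q^\pi(z,\cdot)$. Then

$$Q^{\pi'}(z,a)\le Q^\pi(z,a)+\frac{\gamma\alpha^+}{1-\gamma}<Q^\pi(z,b)+\frac{\gamma\alpha^-}{1-\gamma}\le Q^{\pi'}(z,b).$$

Thus every maximizer of $Q^{\pi'}(z,\cdot)$ is still available. The stopping condition and the possible updates at $\pi'$ are the same as without the test. ∎
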